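# Optimal Scaling in Relaxed Ordered Subsets Algorithms: The Square Root and the Exponent 4/3

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask which scaling function gives relaxed ordered subsets algorithms the best worst-case rate for smooth, strongly concave objectives with bound constraints, such as quadratically penalized likelihoods in emission tomography. With the additive update of BSREM and OS-SPS, no continuous scaling function satisfying a local smoothness condition guarantees an objective gap $O(n^{-\rho})$ with $\rho>1$, whatever the diminishing relaxation. If the update instead integrates the scaling function exactly, the square root of the BSREM scaling gives $O(n^{-4/3})$ from every starting image. This is optimal: for the integrated update, no continuous scaling function and diminishing relaxation give $o(n^{-4/3})$ on three fixed one-pixel Poisson problems. We also find the exact exponent for every power between 0 and 1. These limits concern scaling functions that stay fixed. An iteration-dependent one, which uses bounds on the gradients and the curvature, gives $O(n^{-2})$ with every subiterate feasible.**

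## I. Introduction

ORDERED subsets (OS) algorithms accelerate statistical image reconstruction by using one block of the data per update [1]. Their iterates tend to cycle unless a relaxation parameter drives the stepsize to zero. Ahn and Fessler [2], [3] proved global convergence for relaxed versions of two such algorithms, BSREM [4] and OS-SPS [5]. The two differ in the *scaling function* that multiplies the gradient. Near zero, BSREM uses the pixel value, whereas OS-SPS uses a constant and clips negative values. Reference [2] closes by suggesting that rate analysis should inform this choice. We ask which of all scaling functions has the best worst-case rate.

For strongly concave problems without constraints, incremental gradient methods have error $O(n^{-2})$ after $n$ iterations [6], and a matching lower bound is known for constant stepsizes [7]. With a projection after each subiteration, Nedić and Bertsekas [8] obtained $O(1/n)$ for the squared distance. Projecting only once per iteration restores the order $n^{-2}$ up to logarithms [9], [10], but gradients must then be evaluated outside the constraint set.

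Integrating a scaling function exactly gives a mirror step [11]. Ben-Tal, Margalit and Nemirovski [12] combined such steps with ordered subsets in tomography. Two boundary effects are known separately. Azizian *et al.* [13] showed that mirror methods without subsets, including those based on powers, slow down at a boundary solution where the gradient vanishes. Duchi and Ruan [14] showed that projected stochastic gradient steps keep leaving active constraints.

An OS algorithm faces both effects, as well as its limit cycle. We show that, for integrated steps with a fixed continuous scaling function, the best compromise is the square root, with exponent $4/3$. The lower bound assumes neither a power law nor monotonicity, for the scaling function or for the relaxation. To our knowledge this optimization over scaling functions has not been considered before. Proofs are in the appendices.

## II. The Problem

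### A. Penalized-Likelihood Reconstruction

Given counts $y_i$, system matrix entries $a_{ij}\ge0$, backgrounds $r_i\ge 0$ and subsets $S_1,\dots,S_M$, the sub-objectives of [2] are

$$f_m(\boldsymbol\lambda)=\sum_{i\in S_m}(y_i\log l_i-l_i)-\beta_mR(\boldsymbol\lambda),\qquad l_i=\sum_{j=1}^p a_{ij}\lambda_j+r_i, \tag{1}$$

where $R$ is a roughness penalty. We maximize $\Phi=\sum_m f_m$ over $B=[0,U]^p$. The upper bounds use only the following assumption.

**(H)** On $B$, each $\nabla f_m$ is $L$-Lipschitz, $|\nabla_jf_m|\le G$, and $\Phi$ is $\mu$-strongly concave with $\mu>0$.

For example, (H) holds for a quadratic penalty with positive weights on a connected neighborhood graph, provided that all $r_i>0$ and some bin that sees the image has a positive count. Zero backgrounds are covered by the modified likelihood of [2].

We write $\hat{\boldsymbol\lambda}$ for the maximizer, $\boldsymbol x^n=\boldsymbol\lambda^n-\hat{\boldsymbol\lambda}$ for the error, and $\Delta_n=\Phi(\hat{\boldsymbol\lambda})-\Phi(\boldsymbol\lambda^n)$ for the gap.

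### B. Scaled OS Algorithms

A *scaling function* is a continuous function $d$ on $[0,U]$ that is positive on $(0,U)$. A *relaxation sequence* satisfies $\alpha_n>0$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. For $n\ge1$, set $\boldsymbol\lambda^{n,0}=\boldsymbol\lambda^n$ and

$$\lambda_j^{n,m}=T\big(\lambda_j^{n,m-1},\ \alpha_n\nabla_jf_m(\boldsymbol\lambda^{n,m-1})\big),\qquad \boldsymbol\lambda^{n+1}=\boldsymbol\lambda^{n,M}. \tag{2}$$

The *additive step* is

$$T(\lambda,s)=\mathcal P_{[0,U]}\big(\lambda+s\,d(\lambda)\big), \tag{3}$$

where $\mathcal P$ denotes projection. Relaxed OS-SPS has $d=1$. Modified BSREM has $d=\tau$, where

$$\tau(\lambda)=\min\{\lambda,U-\lambda\}.$$

The *integrated step* $T(\lambda,s)$ is the point $\lambda'\in[0,U]$ with

$$\int_\lambda^{\lambda'}\frac{dt}{d(t)}=s. \tag{4}$$

If there is no such point, the step is clipped to the endpoint toward which $s$ points. An endpoint where $1/d$ is not integrable is never reached, and we do not start there. In the interior, (3) and (4) agree to first order in $s$.

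The precomputed curvatures of OS-SPS replace $\alpha_n$ by $c_j\alpha_n$ in pixel $j$. We take $c_j=1$, but Theorems 1, 3 and 4 hold for any constants $c_j>0$, even data-dependent ones. In the upper bound one divides the function $v_j$ of Appendix A by $c_j$, and the constant then depends on the $c_j$. In the lower bounds, each test problem sees the relaxation multiplied by a constant, which changes only constants in the proofs.

## III. Ordered Subsets Algorithms with Integrated Scaling

### A. Square-Root and Power Scaling

Take $d=\sqrt\tau$, the geometric mean of the two scalings in [2]. As long as the pixel stays below $U/2$, the integrated step is

$$\lambda_j^{n,m}=\Big[\sqrt{\lambda_j^{n,m-1}}+\tfrac{\alpha_n}{2}\nabla_jf_m(\boldsymbol\lambda^{n,m-1})\Big]_+^2 . \tag{5}$$

It requires no extra projections of the data and no extra stored images. Unlike in BSREM, a zero pixel can become positive again. It rises by only $O(\alpha_n^2)$ in one subiteration, compared with order $\alpha_n$ in OS-SPS.

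For general powers $0<\gamma<1$, define

$$\rho(\gamma)=\frac{2}{\max\{1+\gamma,\,2-\gamma\}}.$$

Its unique maximum is $\rho(1/2)=4/3$.

*Theorem 1:* Assume (H), and let $0<\gamma<1$, $\rho=\rho(\gamma)$ and $a>0$. Use the integrated step with $d=\tau^\gamma$ and $\alpha_n=a\,n^{-1+\gamma\rho/2}$. Then for every $\boldsymbol\lambda^1\in B$ and $n\ge1$,

$$\Delta_n\le Cn^{-\rho},$$

where $C$ depends only on $p,M,U,G,L,\mu,a,\gamma$. In particular, $d=\sqrt\tau$ and $\alpha_n=a\,n^{-2/3}$ give $\Delta_n\le Cn^{-4/3}$.

Any $a>0$ is allowed, so neither the positivity bound on the relaxation in [2] nor thresholding is needed. The constant does not depend on how close $\hat{\boldsymbol\lambda}$ is to the boundary, or on strict complementarity.

### B. Iteration-Dependent Scaling

Scalings that change during the iteration have been used with BSREM [15]. The following one slows the pixels in a thin layer at the boundary, imitating the lazy projection of dual averaging [14]:

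$$d_n(\lambda)=\begin{cases}\alpha_n,&\tau(\lambda)\le MG\alpha_n^2,\\ 1,&\text{otherwise.}\end{cases} \tag{6}$$

Formula (4) still applies, although $d_n$ is discontinuous.

*Theorem 2:* Assume (H), and let $\alpha_n=a/(a+n)$ with $a>6/\mu$. Use the integrated step with $d_n$ in iteration $n$. Then $\Delta_n\le Cn^{-2}$ for every $\boldsymbol\lambda^1\in B$ and $n\ge1$, where $C$ depends only on $p,M,U,G,L,\mu,a$.

Compared with the objective bound in [10], this has no logarithmic factor, does not fix the number of iterations in advance, and uses gradients only inside $B$. Unlike Theorem 1, it requires knowledge of $G$ and $\mu$.

## IV. Results on Test Problems

We examine the limits of fixed scaling functions on four problems that can be analyzed exactly. Each has one pixel, two bins in separate subsets, $a_{11}=a_{21}=1$, $r_1=r_2=2$, no penalty, and any fixed $U>2$. Thus

$$\dot f_m(\lambda)=\frac{y_m}{\lambda+2}-1,\qquad m=1,2,$$

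and (H) holds. Only the counts differ.

| Test | $(y_1,y_2)$ | $\hat\lambda$ | $\dot\Phi(\hat\lambda)$ | Difficulty |
|---|---|---|---|---|
| I | $(0,6)$ | $1$ | $0$ | interior limit cycle |
| I′ | $(6,0)$ | $1$ | $0$ | the same, in reverse order |
| II | $(2,2)$ | $0$ | $0$ | slow approach to zero |
| III | $(0,3)$ | $0$ | $-1/2$ | the last subset lifts the pixel off zero |

*Theorem 3:* Use the additive step with any relaxation sequence and any scaling function that is continuously differentiable near $\lambda=1$. Then $\sum_n\Delta_n=\infty$ for one of the four tests and some starting point in $(0,U)$. In particular, no rate $O(n^{-\rho})$ with $\rho>1$ is guaranteed.

*Theorem 4:* Use the integrated step with any relaxation sequence.

(a) For every scaling function, one of Tests I, II, III and some starting point in $(0,U)$ give $\limsup_n n^{4/3}\Delta_n>0$.

(b) For $d=\tau^\gamma$ with $0<\gamma<1$, the same holds with $\rho(\gamma)$ in place of $4/3$.

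Hence Theorem 1 is sharp for every $\gamma$, and no fixed scaling function improves on the square root.

An informal calculation explains the exponent. For $d=\tau^\gamma$ and polynomially decaying $\alpha_n$, the gaps in Tests I, II and III are of order

$$\alpha_n^2,\qquad (n\alpha_n)^{-2/\gamma},\qquad \alpha_n^{1/(1-\gamma)}.$$

All three equal $n^{-4/3}$ when $\gamma=1/2$ and $\alpha_n=n^{-2/3}$. The proof of (a) must also exclude functions that switch among different powers at different scales.

## V. Discussion

The additive update cannot guarantee an exponent above 1 under the conditions of Theorem 3. The integrated update with a fixed scaling function has optimal exponent $4/3$, and an iteration-dependent scaling attains 2. The lower bounds concern the form (2). They do not apply to methods that store additional gradient information, such as those of [16].

These are worst-case statements about the dependence on $n$. We have not run simulations, and we make no claim about the first few iterations on scanner data. The constant that our proof gives in Theorem 1 grows rapidly with $p$. Appendix A ends with a bound for the averaged gap whose constant is polynomial in $p$. We do not know whether the same is possible for the last iterate, or which scaling is best without strong concavity.

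## Appendix A: Proof of Theorem 1

Here and in Appendix B, $C$ denotes constants that depend only on the parameters listed in the theorem. Let $\boldsymbol g=\nabla\Phi(\hat{\boldsymbol\lambda})$. Optimality gives $g_j(\lambda_j-\hat\lambda_j)\le0$ for every $j$ and every $\boldsymbol\lambda\in B$.

*Lemma 1:* Let iteration $n$ use the integrated step with a piecewise continuous $d$ that is positive on $(0,U)$, at most $\max\{1,U\}$, and symmetric about $U/2$. Assume that $1/d$ is integrable, and put

$$\Theta(\lambda)=\int_0^\lambda\frac{ds}{d(s)},\qquad v_j(\lambda)=\int_{\hat\lambda_j}^\lambda\frac{s-\hat\lambda_j}{d(s)}\,ds,\qquad \eta_n=T(0,MG\alpha_n).$$

Then for each $j$:

(a) Either $\lambda_j^{n+1}\le\eta_n$, or $\Theta(\lambda_j^{n+1})\le\Theta(\lambda_j^n)+\alpha_n\nabla_j\Phi(\boldsymbol\lambda^{n+1})+C\alpha_n^2$.

(b) $v_j(\lambda_j^{n+1})\le v_j(\lambda_j^n)+\alpha_nx_j^{n+1}\nabla_j\Phi(\boldsymbol\lambda^{n+1})+C\alpha_n^2|x_j^{n+1}|+C\alpha_n\eta_n$.

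*Proof:* Write $\theta^m=\Theta(\lambda_j^{n,m})$. Then

$$\theta^m=\theta^{m-1}+\alpha_n\nabla_jf_m(\boldsymbol\lambda^{n,m-1})+\nu_m,$$

where the clipping term $\nu_m$ is positive only if $\lambda_j^{n,m}=0$ and negative only if $\lambda_j^{n,m}=U$. Both $|\nu_m|$ and $|\theta^m-\theta^{m-1}|$ are at most $G\alpha_n$. Every pixel therefore moves by at most $C\alpha_n$ during the iteration, and (H) gives

$$\theta^M-\theta^0=\alpha_n\nabla_j\Phi(\boldsymbol\lambda^{n+1})+e+\sum_m\nu_m,\qquad |e|\le C\alpha_n^2. \tag{7}$$

If some $\nu_m>0$, then $\theta^M\le MG\alpha_n$, so $\lambda_j^{n+1}\le\eta_n$. This proves (a). Together with the symmetric statement at $U$, it also gives $\nu_mx_j^{n+1}\le G\alpha_n\eta_n$ for all $m$.

The function $v_j$ is the usual Bregman distance of mirror descent [11]. As a function of $\theta=\Theta(\lambda)$ it is convex, with derivative $\lambda-\hat\lambda_j$. Hence

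$$v_j(\lambda_j^{n+1})-v_j(\lambda_j^n)\le x_j^{n+1}(\theta^M-\theta^0),$$

and (7) gives (b). ∎

Now let $d=\tau^\gamma$ and $u_n=n^{-\rho/2}$. We have $\lambda^{1-\gamma}\le\Theta(\lambda)\le C\lambda^{1-\gamma}$. The inequalities $\rho(1+\gamma)\le2$ and $\rho(2-\gamma)\le2$ give

$$n\alpha_n=a\,u_n^{-\gamma},\qquad \alpha_n\le a\,u_n,\qquad \eta_n\le(MG\alpha_n)^{1/(1-\gamma)}\le Cu_n^2. \tag{8}$$

*Step 1: Size of $v_j$.* Let $h_j=\tau(\hat\lambda_j)$ and $\omega_h(z)=z^2/(h+z)^\gamma$, with $\omega_h(0)=0$. For $x=\lambda-\hat\lambda_j$ and $0\le t\le1$,

$$\tfrac12t(1-t)(h_j+|x|)\le\tau(\hat\lambda_j+tx)\le h_j+|x|.$$

The left inequality follows by averaging two lower bounds. One is $(1-t)h_j$, from concavity of $\tau$. The other is $|x|\min\{t,1-t\}$, since the whole segment lies in $[0,U]$.

Substitution in $v_j(\lambda)=x^2\int_0^1t\,\tau(\hat\lambda_j+tx)^{-\gamma}dt$ yields

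$$\tfrac12\,\omega_{h_j}(|x|)\le v_j(\lambda)\le\tfrac{2}{1-\gamma}\,\omega_{h_j}(|x|). \tag{9}$$

Also, $\omega_h$ is strictly increasing, $\dot\omega_h(z)\le2z^{1-\gamma}$, and $\omega_h(cz)\ge c\,\omega_h(z)$ for $c\ge1$.

*Step 2: Distance to the solution.* Order the pixels so that $h_1\le\dots\le h_p$. We prove by induction on $k$ that $|x_k^n|\le Cu_n$ for all $n$.

Assume this for the pixels before $k$. Let $S=\{k,\dots,p\}$, and let $\boldsymbol x_S$ be $\boldsymbol x$ with its other entries set to zero. Put

$$V^n=\sum_{j\in S}v_j(\lambda_j^n),\qquad\omega=\omega_{h_k},\qquad b=\frac{2p}{1-\gamma}.$$

By (9),

$$\tfrac12\,\omega(|x_k^n|)\le V^n\le b\,\omega(\|\boldsymbol x_S^n\|). \tag{10}$$

If $\hat{\boldsymbol\lambda}+\boldsymbol x\in B$, then $\hat{\boldsymbol\lambda}+\boldsymbol x_S\in B$. Optimality and (H) therefore give

$$\boldsymbol x_S'\nabla\Phi(\hat{\boldsymbol\lambda}+\boldsymbol x)\le-\mu\|\boldsymbol x_S\|^2+ML\|\boldsymbol x_S\|\,\|\boldsymbol x-\boldsymbol x_S\|.$$

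Sum Lemma 1(b) over $S$, and apply (8), the induction hypothesis and Young's inequality. We obtain

$$V^{n+1}\le V^n-\tfrac\mu2\alpha_n\|\boldsymbol x_S^{n+1}\|^2+C_1\alpha_nu_n^2. \tag{11}$$

Choose $K\ge U\sqrt p$ so large that $\mu K^2/8\ge2bK^{2-\gamma}/a+C_1$. We claim that

$$V^n\le b\,\omega(Ku_n)\quad\text{for all }n. \tag{12}$$

For $n=1$ this follows from (10). Suppose that it holds for $n$. If $\|\boldsymbol x_S^{n+1}\|\le Ku_{n+1}$, then (10) gives it for $n+1$.

Otherwise $\|\boldsymbol x_S^{n+1}\|>Ku_n/2$. Since $u_n-u_{n+1}\le u_n/n$, (8) gives

$$\omega(Ku_n)-\omega(Ku_{n+1})\le\frac{2(Ku_n)^{2-\gamma}}{n}=\frac{2K^{2-\gamma}}{a}\,\alpha_nu_n^2.$$

Then (11) and the choice of $K$ give (12) for $n+1$.

By (10) and (12), $\omega(|x_k^n|)\le\omega(2bKu_n)$, so $|x_k^n|\le2bKu_n$. This completes the induction and shows that $\|\boldsymbol x^n\|\le Cu_n$.

*Step 3: Objective gap.* Smoothness gives

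$$\Delta_n\le\sum_j|g_jx_j^n|+\tfrac{ML}2\|\boldsymbol x^n\|^2.$$

Fix $n\ge2$ and a large constant $K'$, to be chosen. Pixels with $|g_j|\le K'u_n$ contribute at most $CK'u_n^2$.

Suppose that $g_j<-K'u_n$, so that $\hat\lambda_j=0$. The case $g_j>K'u_n$ is symmetric. For $\lceil n/2\rceil\le k<n$ and $K'$ large, Step 2 gives

$$\nabla_j\Phi(\boldsymbol\lambda^{k+1})+C\alpha_k\le-K'u_n/2.$$

By Lemma 1(a), each such iteration either ends with $\lambda_j\le\eta_k\le Cu_n^2$, or lowers $\Theta(\lambda_j)$ by at least $K'u_n\alpha_n/2$. There are at least $n/3$ of these iterations, and

$$\Theta(\lambda_j^{\lceil n/2\rceil})\le Cu_n^{1-\gamma}\le Cn\alpha_nu_n.$$

For $K'$ large, the first alternative must therefore occur at least once. Each later iteration before $n$ either repeats it or lowers $\lambda_j$, so $\lambda_j^n\le Cu_n^2$. Since $|g_j|\le MG$, we conclude that $\Delta_n\le Cu_n^2$. The case $n=1$ is trivial. ∎

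*Averaged gap.* In the first stage of Step 2, $S$ contains all pixels and the constants are polynomial in $p$. Strong concavity gives $(\boldsymbol x^k)'\nabla\Phi(\boldsymbol\lambda^k)\le-\Delta_k-\frac\mu2\|\boldsymbol x^k\|^2$, so Lemma 1(b) yields

$$\alpha_k\Delta_{k+1}\le V^k-V^{k+1}+C\alpha_ku_k^2.$$

By (12) and (8), $V^n\le Cn\alpha_nu_n^2$. Summing gives $\frac1n\sum_{k=n+1}^{2n}\Delta_k\le Cn^{-\rho}$, with $C$ polynomial in $p$ when the other parameters are fixed.

## Appendix B: Proof of Theorem 2

Apply Lemma 1 with $d_n$, writing $\Theta_n$ and $v_{j,n}$ for the corresponding functions. Here $\eta_n\le MG\alpha_n^2$. The layer $E_n=\{\tau\le MG\alpha_n^2\}$ has length at most $2MG\alpha_n^2$. With $x=\lambda-\hat\lambda_j$, this gives

$$\tfrac12x^2\le v_{j,n}(\lambda)\le\tfrac12x^2+2MG\alpha_n|x|\le x^2+C\alpha_n^2. \tag{13}$$

Since $1/\alpha_{n+1}-1/\alpha_n=1/a$, we have $1/d_{n+1}-1/d_n\le a^{-1}\mathbf 1_{E_n}$. Therefore

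$$v_{j,n+1}(\lambda)\le v_{j,n}(\lambda)+C\alpha_n^2|x|,\qquad \Theta_{n+1}(\lambda)\le\Theta_n(\lambda)+C\alpha_n^2. \tag{14}$$

Let $W^n=\sum_jv_{j,n}(\lambda_j^n)$. Lemma 1(b), (14), strong concavity and Young's inequality give

$$W^{n+1}\le W^n-\tfrac\mu2\alpha_n\|\boldsymbol x^{n+1}\|^2+C\alpha_n^3.$$

Put $w_n=W^n/\alpha_n^2$. Using (13) and $(\alpha_n/\alpha_{n+1})^2\le1+3\alpha_n/a$, we get

$$(1+\tfrac\mu2\alpha_n)\,w_{n+1}\le(1+\tfrac3a\alpha_n)\,w_n+C\alpha_n.$$

Because $3/a<\mu/2$, induction gives $w_n\le C$. Hence $\|\boldsymbol x^n\|\le C\alpha_n$.

Now repeat Step 3 of Appendix A with $u_n=\alpha_n$. At $k=\lceil n/2\rceil$ we have

$$\Theta_k(\lambda_j^k)\le\lambda_j^k+2MG\alpha_k\le Cn\alpha_n^2.$$

By (14), the changes of scaling up to iteration $n$ add at most $Cn\alpha_n^2$ to this quantity. If the first alternative of Lemma 1(a) never occurred, the iterations would subtract at least $K'n\alpha_n^2/6$, which is impossible for large $K'$. As before, $\lambda_j^n\le C\alpha_n^2$, and so $\Delta_n\le C\alpha_n^2$. ∎

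## Appendix C: Proof of Theorem 3

From now on, the positive constants $c,C$ may depend on the algorithm and the starting point. Put $t_n=\sum_{k\le n}\alpha_k$ and $\bar\alpha=\max_n\alpha_n$. In every test $\Delta_n\ge c|x^n|^2$, and in Test III $\Delta_n\ge\lambda^n/2$.

*Lemma 2:* For the integrated step, consider Test I. For the additive step, assume that $d$ is continuously differentiable near 1, and consider a suitable one of Tests I and I′. If $\lambda^n\to1$, then for all large $n$ and all $n'>n$,

$$\sum_{k=n}^{n'-1}\alpha_k^2\le C\Big(|x^n|+|x^{n'}|+\sum_{k=n}^{n'-1}|x^k|^2\Big). \tag{15}$$

*Proof:* For large $k$, the subiterates are near 1 and are not clipped. It suffices to find a function $\Psi$, Lipschitz near 1, with

$$\Psi(\lambda^{k+1})-\Psi(\lambda^k)\ge c\alpha_k^2-C\alpha_k|x^k|.$$

Young's inequality and summation then give (15).

For the integrated step, take $\Psi(\lambda)=\int_1^\lambda ds/d(s)$. We have $\dot f_1=-1$, so $\lambda^{k,1}\le\lambda^k-c\alpha_k$. Also $\ddot f_2\le-c$. Thus

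$$\Psi(\lambda^{k+1})-\Psi(\lambda^k)=\alpha_k\big(-1+\dot f_2(\lambda^{k,1})\big)\ge\alpha_k\dot\Phi(\lambda^k)+c\alpha_k^2,$$

and $|\dot\Phi(\lambda^k)|\le C|x^k|$.

For the additive step, put $F_m=d\,\dot f_m$. The mean value theorem gives

$$\lambda^{k+1}-\lambda^k=\alpha_kd(\lambda^k)\dot\Phi(\lambda^k)+\alpha_k^2\big(F_1(1)\dot F_2(1)+o(1)\big).$$

The coefficient $F_1(1)\dot F_2(1)$ equals $d(1)\big(\tfrac23d(1)-\dot d(1)\big)$ in Test I and $-d(1)\dot d(1)$ in Test I′. These cannot both vanish. Choose a test where it is nonzero, and take $\Psi(\lambda)=\pm\lambda$ according to its sign. ∎

Suppose now that $\sum_n\Delta_n<\infty$ for all four tests and all interior starting points.

If $d(0)>0$, consider Test III. There $\lambda^{n,1}\le\lambda^n\to0$ and $\dot f_2(0)=1/2$, so $\lambda^{n+1}\ge c\alpha_n$ for large $n$. This contradicts $\sum_n\alpha_n=\infty$. Hence $d(0)=0$, and a pixel that reaches zero stays there.

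If $\alpha_1d(\lambda)\ge\lambda$ for some interior $\lambda$, then Test I started at $\lambda$ reaches zero in its first subiteration and fails to converge. Hence $d(\lambda)\le\lambda/\alpha_1$ on $[0,U]$.

Lemma 2 gives $\sum_n\alpha_n^2<\infty$, so $t_n\le C\sqrt n$. Start Test II at $\lambda^1=\alpha_1/\bar\alpha$. A subiteration from $\lambda$ lowers the pixel by at most

$$\frac{\alpha_n\lambda^2}{2\alpha_1}\le\frac\lambda2,$$

so it raises $1/\lambda$ by at most $\alpha_n/\alpha_1$. Therefore $1/\lambda^n\le C\sqrt n$ and $\Delta_n\ge c/n$, a contradiction. ∎

## Appendix D: Proof of Theorem 4

Let $\rho=4/3$ in (a) and $\rho=\rho(\gamma)$ in (b), so that $1<\rho<2$. Suppose that $\Delta_n=o(n^{-\rho})$ for Tests I, II, III and all interior starting points. Write $\Theta(z)=\int_0^zds/d(s)$, allowing the value $\infty$. Each test gives one constraint.

*Test I limits the total relaxation.* Since $|x^k|=o(k^{-\rho/2})$, Lemma 2 gives $\sum_{k=n}^{2n-1}\alpha_k^2=o(n^{1-\rho})$. The Cauchy–Schwarz inequality and summation over dyadic blocks yield

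$$t_n=o(n^{1-\rho/2}). \tag{16}$$

*Test III bounds $\Theta$ from below.* For large $n$ we have $\dot f_2(\lambda^{n,1})\ge1/3$. With $\varepsilon_n=\lambda^{n+1}$, this gives

$$\alpha_n\le3\,\Theta(\varepsilon_n),\qquad 0<\varepsilon_n=o(n^{-\rho}). \tag{17}$$

If $d(0)>0$, then $\Theta(z)=O(z)$ and (17) makes $\alpha_n$ summable. Hence $d(0)=0$.

*Test II bounds $\Theta$ from above.* Denote its iterates by $\zeta_k$. Choose $\zeta_1$ so small that $\bar\alpha d\le1$ on $[0,\zeta_1]$. A subiteration from $\lambda$ has $-\alpha_k\lambda/2\le s\le0$ in (4), so it lowers the pixel by at most $\lambda/2$. Thus

$$\frac{\zeta_k}4\le\zeta_{k+1}\le\zeta_k,\qquad \int_{\zeta_{k+1}}^{\zeta_k}\frac{ds}{d(s)}\le\alpha_k\zeta_k,\qquad \zeta_k=o(k^{-\rho/2}).$$

For $0<z\le\zeta_1$, let $n$ be the last index with $\zeta_n\ge z$. Then $\zeta_k\le4z$ for all $k\ge n$. Summing over these $k$ gives

$$\Theta(z)\le\sum_{k\ge1}\alpha_k\min\{4z,\zeta_k\}. \tag{18}$$

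To combine the constraints, define

$$Q(N)=\sum_{k\ge1}\alpha_k\min\{N^{-\rho/2},k^{-\rho/2}\}=N^{-\rho/2}t_N+\sum_{k>N}\alpha_kk^{-\rho/2}.$$

Summation over dyadic blocks shows that, for $0<q<\rho/2$,

$$t_n=o(n^q)\quad\Longrightarrow\quad Q(N)=o(N^{q-\rho/2}). \tag{19}$$

*Proof of (a).* Here $\varepsilon_n=o(n^{-4/3})$ and $\zeta_k=o(k^{-2/3})$. Considering $k\le n^2$ and $k>n^2$ separately, we see that for all large $n$ and every $k$,

$$3\min\{4\varepsilon_n,\zeta_k\}\le\tfrac1{12}\min\{n^{-4/3},k^{-2/3}\}.$$

Then (17) and (18) give, for all large $n$,

$$\alpha_n\le\tfrac1{12}\,Q(n^2). \tag{20}$$

By (16) and (19), $Q(n^2)=o(n^{-2/3})$. So $\kappa_n=\sup_{k\ge n}k^{2/3}\alpha_k$ is finite. For $i\ge n$,

$$t_{i^2}\le t_n+3\kappa_ni^{2/3},\qquad \sum_{k>i^2}\alpha_kk^{-2/3}\le3\kappa_ni^{-2/3}.$$

For large $n$, inserting these bounds in (20) at index $i$ gives

$$i^{2/3}\alpha_i\le\tfrac1{12}\big(n^{-2/3}t_n+6\kappa_n\big).$$

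Taking the supremum over $i\ge n$ yields $\kappa_n\le n^{-2/3}t_n/6$. Hence $\alpha_n\le n^{-4/3}t_n/6$, that is,

$$t_n\le\frac{t_{n-1}}{1-n^{-4/3}/6}.$$

Since $\sum_nn^{-4/3}<\infty$, the sequence $t_n$ is bounded. This contradicts $\sum_n\alpha_n=\infty$.

*Proof of (b).* We first show that $t_n=o(n^{\gamma\rho/2})$. If $\gamma\ge1/2$, this is (16), because $1-\rho/2=\gamma\rho/2$. If $\gamma<1/2$, then (17) gives $\alpha_n=o(n^{-\rho(1-\gamma)})$, and $1-\rho(1-\gamma)=\gamma\rho/2$.

Now take $z=N^{-\rho/2}$ in (18), with $N\to\infty$. By (19),

$$z^{1-\gamma}\le\Theta(z)\le CQ(N)=o(z^{1-\gamma}),$$

a contradiction. ∎

## References

[1] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Tr. Med. Im.*, vol. 13, no. 4, pp. 601–609, 1994.

[2] S. Ahn and J. A. Fessler, "Globally convergent ordered subsets algorithms: application to tomography," in *Proc. IEEE Nuc. Sci. Symp. Med. Im. Conf.*, 2001.

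[3] S. Ahn and J. A. Fessler, "Globally convergent image reconstruction for emission tomography using relaxed ordered subsets algorithms," *IEEE Tr. Med. Im.*, vol. 22, no. 5, pp. 613–626, 2003.

[4] A. R. De Pierro and M. E. B. Yamagishi, "Fast EM-like methods for maximum 'a posteriori' estimates in emission tomography," *IEEE Tr. Med. Im.*, vol. 20, no. 4, pp. 280–288, 2001.

[5] H. Erdoğan and J. A. Fessler, "Ordered subsets algorithms for transmission tomography," *Phys. Med. Biol.*, vol. 44, no. 11, pp. 2835–2851, 1999.

[6] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo, "Convergence rate of incremental gradient and incremental Newton methods," *SIAM J. Optim.*, vol. 29, no. 4, 2019.

[7] I. Safran and O. Shamir, "How good is SGD with random shuffling?" in *Proc. COLT*, 2020.

[8] A. Nedić and D. Bertsekas, "Convergence rate of incremental subgradient algorithms," in *Stochastic Optimization: Algorithms and Applications*, Kluwer, 2001.

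[9] K. Mishchenko, A. Khaled, and P. Richtárik, "Proximal and federated random reshuffling," in *Proc. ICML*, 2022.

[10] Z. Liu and Z. Zhou, "On the last-iterate convergence of shuffling gradient methods," in *Proc. ICML*, 2024; arXiv:2403.07723.

[11] A. Beck and M. Teboulle, "Mirror descent and nonlinear projected subgradient methods for convex optimization," *Oper. Res. Lett.*, vol. 31, no. 3, pp. 167–175, 2003.

[12] A. Ben-Tal, T. Margalit, and A. Nemirovski, "The ordered subsets mirror descent optimization method with applications to tomography," *SIAM J. Optim.*, vol. 12, no. 1, pp. 79–108, 2001.

[13] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness," arXiv:2211.08043.

[14] J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," *Ann. Statist.*, vol. 49, no. 1, pp. 21–48, 2021.

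[15] J. Guo *et al.*, "A fast convergent ordered-subsets algorithm with subiteration-dependent preconditioners for PET image reconstruction," arXiv:2111.07886.

[16] Ž. Kereta, R. Twyman, S. Arridge, K. Thielemans, and B. Jin, "Stochastic EM methods with variance reduction for penalised PET reconstructions," arXiv:2106.03172.
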